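\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale={0.74,0.78}]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xcal}{\mathcal{X}}
\newcommand{\ycal}{\mathcal{Y}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\rad}{\mathfrak{R}_S}
\newcommand{\inn}[1]{\langle #1\rangle}

\title{Multi-class SVMs: From Sorted Weights to Logarithmic Generalization Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lei, Dogan, Binder and Kloft proved a data-dependent generalization bound for $\ell_p$-norm multi-class SVMs that grows only logarithmically with the number of classes when $p$ is close to $1$. We give a short proof of this bound, with its stated constants, from the scalar contraction inequality and a second moment. The proof needs no Gaussian comparison, vector contraction, strong convexity or higher moments: once the classes are sorted by the norms of their weights, the logarithm appears as a harmonic sum. We also prove their bound for arbitrary hypothesis classes, by an argument that looks at one random sign per example. Combining the two arguments removes all dependence on the number of classes for $p=1$.
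\end{abstract}

\section{Introduction}

Classifiers for text and images often choose among a very large number $c$ of labels, and a generalization bound is informative for them only if it grows slowly with $c$. The early data-dependent bounds were quadratic in $c$ \cite{kp,mrt}, and later ones were linear \cite{kms,mr}. Their common tool is the inequality that bounds the Rademacher complexity of a maximum by the sum of the complexities of its terms.

Lei, Dogan, Binder and Kloft \cite{ldbk} obtained a logarithmic dependence. They proved a bound for arbitrary hypothesis classes by comparing Gaussian processes, specialized it to strongly convex regularizers, and then applied it to block $\ell_{2,p}$-norms. The shortest earlier route that we know replaces the Gaussian comparison by Maurer's vector contraction inequality \cite{maurer} and finishes with a Khintchine--Kahane inequality of order about $\log c$. Both routes keep the $c$ weight vectors coupled, and the inequality for maxima has been thought to cost at least a factor $c$ \cite{ldbk,ldzk}.

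We show that the inequality for maxima is already enough. If $\|\bw\|_{2,p}\le\Lambda$, then the $j$th longest weight vector has norm at most $\Lambda j^{-1/p}$, and these numbers have a small sum. Lauer \cite{lauer} used this observation for losses that are invariant under permutations of the components, such as clustering losses. The multi-class margin is not invariant, because it singles out the true label. Our step is to list the wrong classes in sorted order, with the shortest weight vector filling the place vacated by the true class. The $j$th entry of this list then has complexity of order $j^{-1/p}$, even though it depends on the label.

So that nothing in the generalization analysis of \cite{ldbk} is left out, we also prove their two bounds for more general hypothesis classes, with the same constants. The structural result behind these has a proof as short as that of scalar contraction. Together with sorting, it gives a bound for $p=1$ that does not involve $c$ at all. A bound of this kind was asked for in the conclusion of \cite{ldbk}.

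Section~\ref{sec:theory} states the results and compares the arguments with earlier ones, and Section~\ref{sec:conclusion} concludes. All proofs are in the Supplementary Material. A reader interested only in the logarithmic bound needs Sections~\ref{supp:sorted} and~\ref{supp:lp}.

\section{Theory}\label{sec:theory}

\subsection{Problem Setting}

Let $\ycal=\{1,\ldots,c\}$ with $c\ge2$, and let $S=(z_1,\ldots,z_n)$, $z_i=(x_i,y_i)$, be an i.i.d.\ sample from a distribution on $\xcal\times\ycal$. A hypothesis is a vector $h=(h_1,\ldots,h_c)$ of real score functions on $\xcal$. Its margin and its risk are
\[
\rho_h(x,y)=h_y(x)-\max_{y'\ne y}h_{y'}(x),\qquad R(h)=\Pr[\rho_h(x,y)\le0].
\]

Throughout, $\ell:\rbb\to\rbb$ is $L$-Lipschitz and satisfies $\ell(t)\ge1_{t\le0}$. This includes all $L$-regular losses in the sense of \cite{ldbk}. For a nonempty hypothesis class $H$ and $\delta\in(0,1)$, we write
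\[
\widehat R(h)=\frac1n\sum_{i=1}^n\ell(\rho_h(z_i)),\qquad
B_\ell=\sup_{h\in H,\,z}\ell(\rho_h(z)),\qquad
\Delta=3B_\ell\sqrt{\frac{\log(2/\delta)}{2n}}.
\]
We assume that $B_\ell<\infty$, since otherwise the bounds are empty, and we make the usual measurability assumptions.

\subsection{Notation}

Let $k$ be a kernel with feature map $\phi$ into a Hilbert space, and put
\[
\kappa=\Big(\sum_{i=1}^nk(x_i,x_i)\Big)^{1/2}.
\]
A tuple $\bw=(\bw_1,\ldots,\bw_c)$ of vectors in that space defines the hypothesis $h^\bw_j(x)=\inn{\bw_j,\phi(x)}$. We set $\|\bw\|_{2,p}=(\sum_j\|\bw_j\|_2^p)^{1/p}$ and
\[
H_{p,\Lambda}=\{h^\bw:\|\bw\|_{2,p}\le\Lambda\},\qquad 1\le p\le2 .
\]
The dual exponent of $p$ is $p^*\in[2,\infty]$, the dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$, and $f^*(v)=\sup_\bw[\inn{\bw,v}-f(\bw)]$. A function $f$ is $\beta$-strongly convex with respect to $\|\cdot\|$ if
\[
f(\alpha s+(1-\alpha)t)\le\alpha f(s)+(1-\alpha)f(t)-\tfrac\beta2\alpha(1-\alpha)\|s-t\|^2
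\]
for all $s,t$ and all $\alpha\in(0,1)$. The $\sigma_i$ are independent uniform signs, the $g_{ij}$ are independent $N(0,1)$ variables, and logarithms are natural.

\begin{definition}[Rademacher complexity]
For a class $F$ of real functions, $\rad(F)=\frac1n\ebb_\sigma\sup_{f\in F}\sum_i\sigma_if(z_i)$.
\end{definition}

We use three textbook facts \cite[Theorem 3.1, Lemma 4.2 and Lemma 8.1]{mrt}. The first, applied to the $[0,B_\ell]$-valued functions $\ell\circ\rho_h$, says that with probability at least $1-\delta$,
\begin{equation}\label{eq:basic}
R(h)\le\ebb\,\ell(\rho_h(z))\le\widehat R(h)+2\rad(\{\ell\circ\rho_{h'}:h'\in H\})+\Delta\qquad\text{for all }h\in H.
\end{equation}
The other two are scalar contraction and the inequality for maxima:
\begin{align}
\rad(\{\ell\circ f:f\in F\})&\le L\,\rad(F),\label{eq:scalar}\\
\rad(\{\max(f_1,\ldots,f_d):f_j\in F_j\})&\le\rad(F_1)+\cdots+\rad(F_d).\label{eq:max}
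\end{align}
Inequality \eqref{eq:scalar} holds for every $L$-Lipschitz function, and it implies \eqref{eq:max} through the identity $\max(a,b)=\frac12(a+b+|a-b|)$.

\subsection{Main results}

We begin with arbitrary hypothesis classes. The margin is Lipschitz in the maximum norm, so the difference between two margins is always controlled by a single score. The following lemma exploits this.

\begin{lemma}[Structural result for the maximum norm]\label{lem:sign}
Let $T$ be a nonempty set, and let $\psi_i,u_{ij}:T\to\rbb$, for $i\le n$ and $j\le d$, satisfy
\[
\psi_i(s)-\psi_i(t)\le\max_{j}|u_{ij}(s)-u_{ij}(t)|\qquad\text{for all }s,t\in T.
\]
Let the $\xi_{ij}$ be independent, symmetric and almost surely nonzero, with $\ebb|\xi_{ij}|=1$. Then
\[
\ebb\sup_{t\in T}\sum_i\sigma_i\psi_i(t)\le\ebb\sup_{t\in T}\sum_{i,j}\xi_{ij}u_{ij}(t).
\]
\end{lemma}

The next two statements are Theorems 5 and 7 of \cite{ldbk}.

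\begin{theorem}[Bound for arbitrary hypothesis classes]\label{thm:general}
With probability at least $1-\delta$, every $h\in H$ satisfies
\[
R(h)\le\widehat R(h)+\frac{2L\sqrt{2\pi}}{n}\,\ebb_g\sup_{h'\in H}\sum_{i=1}^n\sum_{j=1}^cg_{ij}h'_j(x_i)+\Delta .
\]
\end{theorem}

\begin{theorem}[Bound for strongly convex regularizers]\label{thm:convex}
Let $f$ be $\beta$-strongly convex with respect to a norm $\|\cdot\|$, with $f^*(0)=0$, and let $H=\{h^\bw:f(\bw)\le\Lambda\}$. Put $v_i=(g_{i1}\phi(x_i),\ldots,g_{ic}\phi(x_i))$. With probability at least $1-\delta$, every $h\in H$ satisfies
\[
R(h)\le\widehat R(h)+\frac{4L}{n}\sqrt{\frac{\pi\Lambda}{\beta}\sum_{i=1}^n\ebb_g\|v_i\|_*^2}+\Delta .
\]
\end{theorem}

We now turn to the logarithmic bound, whose proof uses none of the three statements above. Given $\bw$, choose a permutation $\pi$ of $\ycal$ for which the numbers $a_j=\|\bw_{\pi(j)}\|_2$ satisfy $a_1\ge\cdots\ge a_c$. For $1\le j<c$, define
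\begin{equation}\label{eq:list}
f_0^\bw(x,y)=\inn{\bw_y,\phi(x)},\qquad
f_j^\bw(x,y)=\begin{cases}
\inn{\bw_{\pi(j)},\phi(x)},&y\ne\pi(j),\\
\inn{\bw_{\pi(c)},\phi(x)},&y=\pi(j).
\end{cases}
\end{equation}

\begin{lemma}[Sorted representation of the margin]\label{lem:sorted}
We have $\rho_{h^\bw}=f_0^\bw-\max_{1\le j<c}f_j^\bw$. Moreover, there are $U,W\ge0$, depending on $S$ and $\sigma$ but not on $\bw$, such that $\ebb_\sigma U^2=\ebb_\sigma W^2=\kappa^2$ and
\[
\sum_i\sigma_if_0^\bw(z_i)\le\|\bw\|_{2,2}\,W,\qquad
\sum_i\sigma_if_j^\bw(z_i)\le a_jU+(a_j+a_c)W\quad(1\le j<c).
\]
\end{lemma}

\begin{theorem}[Logarithmic bound for $\ell_p$-norm multi-class SVMs]\label{thm:lp}
Let $1\le p\le2$. With probability at least $1-\delta$, every $h\in H_{p,\Lambda}$ satisfies
\[
R(h)\le\widehat R(h)+\frac{2L\Lambda\kappa}{n}A+\Delta,\qquad\text{where}\quad A=1+c^{1-1/p}+2\sum_{j=1}^{c-1}j^{-1/p}.
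\]
Furthermore,
\begin{equation}\label{eq:factor}
A\le\begin{cases}
\sqrt e\,(4\log c)^{1+\frac1{2\log c}},&\text{if }p\le\frac{2\log c}{2\log c-1},\\[2pt]
\big(\frac{2p}{p-1}\big)^{2-\frac1p}c^{\frac{p-1}p},&\text{otherwise.}
\end{cases}
\end{equation}
\end{theorem}

\begin{remark}
With $A$ replaced by the right side of \eqref{eq:factor}, this is exactly Corollary 8 of \cite{ldbk}. For $p=1$ one reads off $A\le4+2\log c$.
\end{remark}

If Lemma~\ref{lem:sign} is used in place of \eqref{eq:max}, the same representation gives a bound without the logarithm. This is an addition to the results of \cite{ldbk} and is not needed for any of them.

\begin{theorem}[Bound without the logarithm]\label{thm:free}
Theorem~\ref{thm:lp}'s bound on $R(h)$ also holds with $1+6c^{1-1/p}$ in place of $A$. In particular, for any number of classes, with probability at least $1-\delta$ every $h\in H_{1,\Lambda}$ satisfies
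\[
R(h)\le\widehat R(h)+\frac{14L\Lambda}{n}\sqrt{\sum_{i=1}^nk(x_i,x_i)}+\Delta .
\]
\end{theorem}

\subsection{Comparison of the Proofs to the State of the Art}

\textbf{Related work on the logarithmic bound.}
The proof in \cite{ldbk} uses the truncated margin of \cite{kms}, a passage to Gaussian variables, two Gaussian comparisons, a regret inequality from \cite{kst}, strong convexity of block norms, and Gaussian moments. Vector contraction \cite{maurer,ckmy} shortens it to two substantial steps. One first passes to $nc$ independent random variables. One then bounds the $q$th moment of a random sum in a Hilbert space, for $q$ as large as $2\log c$; see also \cite{ldzk}. That route gives a factor of order $\sqrt{\log c}$ at $p=1$, which lies between those of Theorems~\ref{thm:lp} and~\ref{thm:free}.

Our proof of Theorem~\ref{thm:lp} needs neither step. It keeps the original $n$ signs throughout. Beyond \eqref{eq:basic} and scalar contraction, its only probabilistic input is $\ebb\sigma_i\sigma_{i'}=0$ for $i\ne i'$, which is also what one needs for the binary SVM.

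The idea of sorting the components and summing $j^{-1/p}$ is due to Lauer \cite{lauer}. He treats switching regression and clustering under the hypothesis that the loss is permutation invariant, and obtains a logarithm at $p=1$ and a constant for $p<1$. What we add is the representation \eqref{eq:list}, which handles the label, and the constant bound at $p=1$. The device of \cite{kms} for the label is to lower the true score by a fixed amount. That does not combine directly with sorting, since the position of the label then varies with $\bw$ while the shift does not decay with $j$.

\medskip\noindent
\textbf{Related work on general hypothesis classes.}
The replacement of one summand at a time in Lemma~\ref{lem:sign} is the method of Meir and Zhang \cite{mz}, which Maurer \cite{maurer} extended to vectors. His replacement step bounds $\ebb|\sum_j\xi_jb_j|$ below by a multiple of $\|b\|_2$, using Khintchine's inequality or Gaussian rotation invariance, and then removes the absolute value by symmetry. We dispense with both operations by letting one sign choose between two hypotheses. Here the simplification is within his scheme. His inequality covers all functions that are Lipschitz in the Euclidean norm, and it improves the constant of Theorem~\ref{thm:general} by a factor $\sqrt2$. Our proof of Theorem~\ref{thm:convex} is the known duality between strong convexity and smoothness \cite{kst}, written out at midpoints so that no regret inequality or gradient is needed.

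\medskip\noindent
\textbf{Related work on covering numbers.}
Covering arguments for the maximum norm \cite{ldzk,fr} are considerably longer, and they give a different kind of estimate. The bounds of \cite{ldzk} are logarithmic in $c$ even for $p=2$. They involve logarithms of $n$, and they use the largest feature norm instead of $\kappa$. Our results do not supersede them for $p>1$.

\section{Conclusion}\label{sec:conclusion}

The logarithmic generalization bound for $\ell_p$-norm multi-class SVMs follows from the classical inequality for maxima, provided the wrong classes are listed by the size of their weights. The bound for arbitrary hypothesis classes follows from a choice between two hypotheses made by one sign. Together, the two arguments show that under an $\ell_{2,1}$ constraint the number of classes plays no role in the bound. It would be interesting to reach the logarithmic dependence known for $p=2$ by a comparably short argument.

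\appendix
\section*{Supplementary Material}
\numberwithin{equation}{section}

\section{Proofs of the Structural Results}

\subsection{Proof of Lemma~\ref{lem:sign}}

\begin{proof}
Replace $\sigma_i\psi_i$ by $\sum_j\xi_{ij}u_{ij}$ for one $i$ at a time, conditioning on all the other variables. Dropping the index $i$, it suffices to show that, for every $G:T\to\rbb$,
\begin{equation}\label{eq:step}
\frac12\sup_{s,t}\big[G(s)+\psi(s)+G(t)-\psi(t)\big]\le\ebb\sup_r\Big[G(r)+\sum_j\xi_ju_j(r)\Big],
\end{equation}
because the left side equals $\ebb\sup_r[G(r)+\sigma\psi(r)]$.

Fix $s$ and $t$. By hypothesis there are an index $m$ and a sign $\tau$ with $\psi(s)-\psi(t)\le\tau(u_m(s)-u_m(t))$. On the right of \eqref{eq:step}, take $r=s$ if $\tau\xi_m>0$ and $r=t$ otherwise. This choice depends only on $\xi_m$, so the terms with $j\ne m$ have mean zero. The right side is therefore at least
\[
\frac{G(s)+G(t)}2+\frac{\tau(u_m(s)-u_m(t))}2\,\ebb|\xi_m|\;\ge\;\frac{G(s)+G(t)+\psi(s)-\psi(t)}2.\qedhere
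\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sorted}}\label{supp:sorted}

\begin{proof}
If $y=\pi(c)$, then $f_1^\bw,\ldots,f_{c-1}^\bw$ are the scores of $\pi(1),\ldots,\pi(c-1)$. Otherwise they are the same scores with that of $y$ replaced by that of $\pi(c)$. In both cases they are exactly the scores of the wrong classes, which gives the formula for the margin.

Put
\[
V_y=\sum_{i:\,y_i=y}\sigma_i\phi(x_i),\qquad V=\sum_yV_y,\qquad U=\|V\|_2,\qquad W=\Big(\sum_y\|V_y\|_2^2\Big)^{1/2}.
\]
Expanding the squares gives $\ebb_\sigma U^2=\ebb_\sigma W^2=\kappa^2$. By the Cauchy--Schwarz inequality and $\|V_y\|_2\le W$,
\begin{align*}
\sum_i\sigma_if_0^\bw(z_i)&=\sum_y\inn{\bw_y,V_y}\le\|\bw\|_{2,2}\,W,\\
\sum_i\sigma_if_j^\bw(z_i)&=\inn{\bw_{\pi(j)},V}+\inn{\bw_{\pi(c)}-\bw_{\pi(j)},V_{\pi(j)}}\le a_jU+(a_j+a_c)W.\qedhere
\end{align*}
\end{proof}

\section{Proofs of the Generalization Bounds}

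\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}
For $h,h'\in H$ we have $\ell(\rho_h(z_i))-\ell(\rho_{h'}(z_i))\le2L\max_j|h_j(x_i)-h'_j(x_i)|$. Apply Lemma~\ref{lem:sign} with $T=H$, $\psi_i(h)=\ell(\rho_h(z_i))$, $u_{ij}(h)=2Lh_j(x_i)$ and $\xi_{ij}=\sqrt{\pi/2}\,g_{ij}$. It gives
\[
\rad(\{\ell\circ\rho_h:h\in H\})\le\frac{L\sqrt{2\pi}}n\,\ebb_g\sup_{h\in H}\sum_{i,j}g_{ij}h_j(x_i),
\]
and \eqref{eq:basic} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:convex}}

\begin{proof}
Strong convexity gives $f(s)+f(t)\ge2f(\frac{s+t}2)+\frac\beta4\|s-t\|^2$. Hence, for all $b$ and $v$,
\begin{align*}
f^*(b+v)+f^*(b-v)&=\sup_{s,t}\big[\inn{s+t,b}+\inn{s-t,v}-f(s)-f(t)\big]\\
&\le2f^*(b)+\sup_{r\ge0}\Big[r\|v\|_*-\frac\beta4r^2\Big]=2f^*(b)+\frac{\|v\|_*^2}\beta .
\end{align*}
Let $Q=\sum_i\ebb\|v_i\|_*^2$ and $\lambda>0$. The $v_i$ are independent and symmetric. Adding them one at a time and starting from $f^*(0)=0$, we get $\ebb f^*(\lambda\sum_iv_i)\le\lambda^2Q/(2\beta)$. Since $\lambda\inn{\bw,v}\le f(\bw)+f^*(\lambda v)$,
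\[
\ebb_g\sup_{f(\bw)\le\Lambda}\sum_{i,j}g_{ij}h_j^\bw(x_i)=\ebb_g\sup_{f(\bw)\le\Lambda}\Big\langle\bw,\sum_iv_i\Big\rangle\le\frac\Lambda\lambda+\frac{\lambda Q}{2\beta}.
\]
The infimum over $\lambda$ is $\sqrt{2\Lambda Q/\beta}$. Substitute this into Theorem~\ref{thm:general}.
\end{proof}

\subsection{Proof of the Logarithmic Bound (Theorem~\ref{thm:lp})}\label{supp:lp}

\begin{proof}
Let $F_j=\{f_j^\bw:\|\bw\|_{2,p}\le\Lambda\}$. For such $\bw$ we have $\|\bw\|_{2,2}\le\Lambda$, and $a_j\le\Lambda j^{-1/p}$ because $ja_j^p\le\Lambda^p$. Since $\ebb_\sigma U$ and $\ebb_\sigma W$ are at most $\kappa$, Lemma~\ref{lem:sorted} gives
\[
\rad(F_0)\le\frac{\Lambda\kappa}n,\qquad\rad(F_j)\le\frac{\Lambda\kappa}n\big(2j^{-1/p}+c^{-1/p}\big)\quad(1\le j<c).
\]
Every margin has the form $f_0-\max_{1\le j<c}f_j$ with $f_j\in F_j$. By the symmetry of the signs and \eqref{eq:max},
\[
\rad(\{\rho_h:h\in H_{p,\Lambda}\})\le\sum_{j=0}^{c-1}\rad(F_j)\le\frac{\Lambda\kappa}nA .
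\]
The generalization bound now follows from \eqref{eq:basic} and \eqref{eq:scalar}.

It remains to match the constants in \eqref{eq:factor}. In both cases its right side equals $(2q)^{1+1/q}c^{1/q}$ with $q=\min(p^*,2\log c)$. As $-1/p\le1/q-1<0$,
\[
A\le1+c^{1/q}+2\int_0^ct^{1/q-1}\,dt\le(2q+2)\,c^{1/q}.
\]
Finally, $2q\ge4\log2>e$, so $(2q)^{1+1/q}\ge2q\big(1+\frac{\log(2q)}q\big)\ge2q+2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}}

We need one further textbook fact \cite[Chapter 4]{durrett}. If $Y_1,\ldots,Y_d\ge0$ are i.i.d., their running averages form a reverse martingale, and Doob's $L^2$ inequality gives
\begin{equation}\label{eq:doob}
\ebb M\le2(\ebb Y_1^2)^{1/2},\qquad\text{where }M=\max_{m\le d}\frac{Y_1+\cdots+Y_m}m .
\end{equation}

\begin{proof}
Let $d=c-1$, and let the $\xi_{ij}$ be independent uniform signs. Let $Y_j$ be the quantity $U+2W$ of Lemma~\ref{lem:sorted}, computed from the signs $\xi_{1j},\ldots,\xi_{nj}$. The $Y_j$ are i.i.d.\ with $(\ebb Y_j^2)^{1/2}\le3\kappa$. For $\|\bw\|_{2,p}\le\Lambda$,
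\[
\sum_{j=1}^d\sum_{i=1}^n\xi_{ij}f_j^\bw(z_i)\le\sum_{j=1}^da_jY_j\le M\sum_{j=1}^da_j\le M\,c^{1-1/p}\Lambda .
\]
The first step is Lemma~\ref{lem:sorted} with $a_c\le a_j$. The second is summation by parts: the $a_j$ are nonnegative and nonincreasing, and all partial sums of $Y_j-M$ are nonpositive. The third is H\"older's inequality.

Apply Lemma~\ref{lem:sign} with $u_{ij}(\bw)=f_j^\bw(z_i)$ and $\psi_i=\max_{1\le j\le d}u_{ij}$, and then use \eqref{eq:doob}. This gives
\[
\rad\Big(\Big\{\max_{1\le j<c}f_j^\bw:\|\bw\|_{2,p}\le\Lambda\Big\}\Big)\le\frac{6c^{1-1/p}\Lambda\kappa}n .
\]
Adding $\rad(F_0)\le\Lambda\kappa/n$ bounds the complexity of the margins by $(1+6c^{1-1/p})\Lambda\kappa/n$. We conclude with \eqref{eq:basic} and \eqref{eq:scalar}.
\end{proof}

\end{document}
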